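# Clifford Networks are Universal Approximators: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

This note gives a short proof of Pearson's approximation theorem: Clifford valued networks with one hidden layer and activation function $z/(1+|z|)$ approximate every continuous function uniformly on compact sets. A partial fraction expansion gives explicit networks that converge to real exponentials, and the Stone–Weierstrass theorem finishes the argument. The proof uses no measure theory and applies to the real Clifford algebra $\mathcal R_{p,q}$ of any signature.

## 1 Introduction

In a Clifford network the inputs, weights and thresholds lie in a Clifford algebra. Complex and quaternion networks are the first examples. The main result of (Pearson 2003) is that, over the algebras $\mathcal R_{0,n}$, one hidden layer with the activation function

$$f(z)=\frac{z}{1+|z|}$$

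suffices to approximate any continuous function on a cube. The theorem for real networks does not apply directly, because $f$ couples all the components of its argument.

The proof given here uses the fact that the rescaled activation $f(z/t)=z/(t+|z|)$ is a simple fraction in $|z|$. A product of such fractions is a linear combination of them, so a single hidden layer can divide $z$ by a product of $m$ factors. When $z$ is close to $1$, that product is close to an exponential, just as $(1-a/m)^m$ is close to $e^{-a}$.

## 2 Clifford Algebras and Networks

Let $p,q\ge 0$ and $n=p+q$. The algebra $\mathcal A=\mathcal R_{p,q}$ is the real associative algebra with generators $e_1,\dots,e_n$ and relations

$$e_i^2=1\quad(i\le p),\qquad e_i^2=-1\quad(i>p),\qquad e_ie_j=-e_je_i\quad(i\ne j).$$

It has a basis of ordered products $e_A$, indexed by the subsets $A$ of $\{1,\dots,n\}$. The empty product is $e_0=1$, and real numbers are identified with its multiples. For $z\in\mathcal A$ write

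$$z=\sum_A[z]_Ae_A,\qquad |z|=\Big(\sum_A[z]_A^2\Big)^{1/2}.$$

The product $e_Ae_B$ equals $\pm e_{A\Delta B}$, where $\Delta$ is symmetric difference. Hence $e_A^{-1}=\pm e_A$, and every component can be read off as a scalar part:

$$[e_A^{-1}z]_0=[ze_A^{-1}]_0=[z]_A. \tag{1}$$

A *network* with $N$ inputs and activation function $g:\mathcal A\to\mathcal A$ is a finite sum

$$\Phi(x)=\sum_{j=1}^{K}\alpha_j\,g\Big(\sum_{i=1}^N y_{ij}x_i+\theta_j\Big),\qquad x\in\mathcal A^N, \tag{2}$$

with $\alpha_j,y_{ij},\theta_j\in\mathcal A$. Each function $g(\sum_i y_ix_i+\theta)$ is called a *hidden unit*.

Throughout, $X$ is a non-empty compact subset of $\mathcal A^N\cong\mathbb R^{N2^n}$, and $C^0(X;\mathcal A)$ is the space of continuous functions $X\to\mathcal A$ with the supremum norm.

## 3 Approximation Results

Pearson follows the method of (Cybenko 1989). He shows that continuous discriminating activation functions give dense families of networks (his Theorem 3), using Hahn–Banach and Riesz theorems for Clifford modules. He then argues that $f$ is discriminating (his Theorem 4), using bounded convergence, measures of half-spaces and the Fourier transform.

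The second argument has a gap as printed. It takes the limit of $[f(\lambda z)]_A$ as $\lambda\to\infty$ to be the sign of $[z]_A$. For $z\neq0$ the limit is $[z]_A/|z|$, which is not a step function when $n\ge1$.

Section 3.1 proves density directly and is the complete proof of the approximation theorem. Section 3.2 recovers Pearson's two statements about discriminating functions.

### 3.1 The Approximation Result

The only theorem quoted is that of Stone and Weierstrass: a subalgebra of $C^0(X;\mathbb R)$ which contains the constants and separates points is dense (Rudin 1976, Theorem 7.32).

**Theorem 1** *For every $\mathcal A=\mathcal R_{p,q}$, every $N\geq1$ and every compact $X\subset\mathcal A^N$, the networks (2) with activation function $f(z)=z/(1+|z|)$ are dense in $C^0(X;\mathcal A)$.*

**Proof:** Let $S$ be the closure of the set of networks. It is closed under addition and under left multiplication by elements of $\mathcal A$.

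Fix $u(x)=\sum_i y_ix_i$ with $y_i\in\mathcal A$. For a positive integer $m$ put

$$z=1-\frac um,\qquad t_j=\frac{j}{m^3}\quad(j=1,\dots,m).$$

Each function $f(z/t_j)=z/(t_j+|z|)$ is a hidden unit. The $t_j$ are distinct, so partial fractions in the real variable $|z|$ give

$$\Phi_m:=\frac{z}{\prod_{j=1}^m(t_j+|z|)}=\sum_{j=1}^m c_j\,f(z/t_j),\qquad c_j=\prod_{k\ne j}\frac1{t_k-t_j}. \tag{3}$$

Thus $\Phi_m$ is a network.

Now $u$ is bounded on $X$, $\;|z|^2=1-2[u]_0/m+|u|^2/m^2$, and $0<t_j\le m^{-2}$. Therefore, as $m\to\infty$,

$$t_j+|z|=1-\frac{[u]_0}{m}+O(m^{-2})=\exp\Big(-\frac{[u]_0}{m}+O(m^{-2})\Big),$$

uniformly in $j$ and in $x\in X$. Multiplying these $m$ factors gives

$$\Phi_m=\Big(1-\frac um\Big)\exp\big([u]_0+O(m^{-1})\big)\longrightarrow \exp([u]_0)\quad\text{uniformly on }X.$$

So $\exp([u]_0)\in S$.

Every real linear functional $\ell(x)=\sum_{i,A}a_{iA}[x_i]_A$ on $\mathcal A^N$ has the form $[u]_0$: by (1), take $y_i=\sum_A a_{iA}e_A^{-1}$. Hence $S$ contains the real span of all the functions $\exp\ell$. This span is an algebra which contains the constants and separates points, so $S$ contains $C^0(X;\mathbb R)$. Finally, any $h\in C^0(X;\mathcal A)$ equals $\sum_Ae_A[h]_A$, and so lies in $S$. ∎

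The order of multiplication plays no part. The numbers $m$, $t_j$ and $c_j$ are real and (1) is two-sided, so the same proof works when the weights of either layer multiply on the right. Functions with several outputs are approximated one output at a time. The theorem also covers the activation function of (Georgiou & Koutsougeras 1992), since for $c,r>0$

$$\frac{z}{c+|z|/r}=r\,f\Big(\frac{z}{cr}\Big).$$

### 3.2 Discriminating Functions

An $\mathcal A$-valued measure on $X$ is a sum $\mu=\sum_B\mu_Be_B$, where the $\mu_B$ are finite signed Borel measures on $X$. For $h\in C^0(X;\mathcal A)$ set

$$\int h\,d\mu=\sum_{A,B}e_Ae_B\int[h]_A\,d\mu_B .$$

This depends continuously on $h$. By associativity, $\int\alpha h\,d\mu=\alpha\int h\,d\mu$ for all $\alpha\in\mathcal A$.

**Definition 1** *A continuous function $g:\mathcal A\to\mathcal A$ is* discriminating *on $X$ if $\mu=0$ is the only $\mathcal A$-valued measure on $X$ such that*

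$$\int g\Big(\sum_i y_ix_i+\theta\Big)\,d\mu(x)=0\qquad\text{for all }y_i,\theta\in\mathcal A.$$

The next proof is Cybenko's duality argument. Identity (1) allows it to be carried out over the real numbers, so only two classical facts are needed (Rudin 1966):

- A proper closed subspace of a real normed space is annihilated by some non-zero bounded linear functional (Hahn–Banach).
- Every bounded linear functional on $C^0(X;\mathbb R)$ is integration against a unique finite signed Borel measure (Riesz).

**Theorem 2** *A continuous function $g:\mathcal A\to\mathcal A$ is discriminating on $X$ if and only if the networks with activation function $g$ are dense in $C^0(X;\mathcal A)$. In particular, $f(z)=z/(1+|z|)$ is discriminating on every compact $X\subset\mathcal A^N$.*

**Proof:** Suppose that the networks are dense and that $\mu$ annihilates every hidden unit. Then $\mu$ annihilates every network, and hence every continuous $h$. Taking $h$ real valued gives $\int h\,d\mu_B=0$ for each $B$, so $\mu=0$. Together with Theorem 1, this proves the last assertion.

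Suppose instead that the networks are not dense. Then some non-zero bounded real linear functional $L$ vanishes on all of them. Applying the Riesz theorem to each component, write $L(h)=\sum_A\int[h]_A\,d\nu_A$, and put $\mu=\sum_A\nu_Ae_A^{-1}$. Then $\mu\ne0$, and $L(h)=[\int h\,d\mu]_0$ by (1). If $h$ is a hidden unit, then $e_A^{-1}h$ is a network, so for every $A$

$$\Big[\int h\,d\mu\Big]_A=\Big[e_A^{-1}\int h\,d\mu\Big]_0=L(e_A^{-1}h)=0 .$$

Thus $\mu$ annihilates every hidden unit, and $g$ is not discriminating. ∎

Theorems 3 and 4 of (Pearson 2003) are the case in which $p=0$ and $X$ is the unit cube.

## 4 Conclusion and related work

The approximation theorem for Clifford networks follows from one partial fraction identity, the usual limit for the exponential function, and the Stone–Weierstrass theorem. The network (3) has $m$ hidden units and approximates its exponential with error $O(1/m)$. Its output weights grow very quickly with $m$, so it is not offered as a numerical method.

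The closest other result is that of (Voigtlaender 2023), which characterises the universal activation functions for complex networks under mild regularity assumptions. It implies Theorem 1 for $\mathcal A=\mathbb C$. Its proof, which treats far more activation functions, uses Wirtinger derivatives, mollification and Weyl's lemma.

For quaternion, Clifford and more general algebras, approximation theorems are given in (Arena et al. 1997, Buchholz & Sommer 2001, Valle, Vital & Vieira 2024). These concern activation functions which act on each component separately, and so do not cover $f$. Radial activation functions are studied in (Ganev, van Laarhoven & Walters 2021), where universality is proved for deep networks with unrestricted real weight matrices.

Several ingredients above are borrowed. Reducing a density question to exponentials or cosines by the Stone–Weierstrass theorem is standard (Diaconis & Shahshahani 1984, Hornik, Stinchcombe & White 1989). Writing a real linear functional as one component of a weighted sum appears in (Arena et al. 1997) and in Lemma 1 of (Valle et al. 2024). Up to sign, the sum in (3) is a divided difference in the scale parameter, and is thus related to the difference quotients in the weights used by (Leshno et al. 1993) and by Voigtlaender. The contribution of this note is the explicit network (3), which passes from $f$ to a real exponential in a single limit. I know of no earlier use of it.
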